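# Credible sets for identified sets: coverage without smoothness, and least volume at regular points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identified sets indexed by a finite-dimensional parameter with an asymptotically normal estimator. Liao and Simoni (2019) showed that a uniform enlargement of the estimated set is both a credible set and a confidence set, provided the set is convex and its support function is smooth in that parameter. We construct a credible set for the entire identified set whose asymptotic frequentist coverage is at least nominal in every compact-valued model with a closed graph. Suppose further that the posterior is asymptotically normal and that volume has a nondegenerate first-order expansion at the truth. Then the coverage is exact, and the volume is minimal among all credible sets up to $o_P(n^{-1/2})$. Under local asymptotic normality, no locally valid confidence set is smaller at this order with probability tending to one. We verify the expansion for smooth convex models with interior points, for regular nonconvex inequality systems, and at generic points of compact full-dimensional semialgebraic models.

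*JEL classification:* C11, C12, C13

*Keywords:* Partial identification; Bayesian credible sets; Efficiency bound; Uniform coverage; Gaussian Minkowski problem

## 1. Introduction

A posterior for a point-identified parameter $\phi\in\mathbb R^m$ induces a posterior for the identified set $\Theta(\phi)\subset\mathbb R^d$. A Bayesian credible set (BCS) for the identified set is a set that contains $\Theta(\phi)$ with posterior probability at least $p=1-\tau$. This paper asks when a BCS is also a confidence set, and how small it can be.

Liao and Simoni (2019), LS below, answer the first question for convex sets. They assume that the support function $S_\phi$ of $\Theta(\phi)$ has a local linear approximation (LLA): for some continuous $A$,

$$\sup_{\|\nu\|=1}\big|S_{\phi_1}(\nu)-S_{\phi_2}(\nu)-A(\nu)^T(\phi_1-\phi_2)\big|=o(\|\phi_1-\phi_2\|)\quad\text{as }\phi_1,\phi_2\to\phi_0. \tag{1.1}$$

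Their BCS enlarges $\Theta(\hat\phi)$ by the same distance $q_\tau/\sqrt n$ in all directions. Their Theorem 4.2 shows that it covers $\Theta(\phi_0)$ with probability tending to $p$.

We strengthen this theorem in two ways. Our BCS remains valid without convexity or (1.1). Where the model is regular, it is also exact and asymptotically as small as possible. Regularity means that the volume swept out by $\Theta(\cdot)$, as $\phi$ ranges over a small set, has a nonzero first-order expansion (Assumption 4.1). We establish the expansion in three cases.

Case 1: $\Theta(\phi)$ is convex with interior points and (1.1) holds.

Case 2: $\Theta(\phi)$ is defined by $C^1$ inequalities with nonzero gradients, no two of which share a face. Convexity is not needed.

Case 3: the graph of $\Theta$ is compact, semialgebraic and the closure of its interior, and $\phi_0$ lies outside a set of lower dimension.

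### 1.1. Overview of our results

*Coverage in every model.* Theorem 4.1 bounds the undercoverage of our BCS by a quantity that depends only on the estimation of $\phi$ and its variance. For sample means with bounded fourth moments and uniformly nonsingular variance, the bound is $O(n^{-1/2})$.

*Exactness and volume.* Under posterior normality and Assumption 4.1, Theorem 4.2 shows that the coverage tends to $p$. The volume exceeds that of $\Theta(\hat\phi)$ by $(V(p)+o_P(1))/\sqrt n$, where $V(p)$ is the value of a Gaussian shape problem. No BCS has a smaller constant. The constant of the LS set can be larger by an arbitrary factor, already when $d=2$.

*A bound for confidence sets.* Under local asymptotic normality, Theorem 4.3 shows that $V(p)$ also bounds every frequentist procedure that covers the identified set under local alternatives.

### 1.2. Related literature

Besides LS, the closest work is Giacomini and Kitagawa (2021), who propose the BCS of least volume. Their coverage theorem assumes that the rescaled support function of the region has a nonrandom limit. They verify this for the smallest region when the parameter is scalar. Corollary 4.1 below gives coverage of the smallest convex region in any dimension, under (1.1) with nonvanishing $A$.

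Kline and Tamer (2016) and Chen et al. (2018) obtain exact coverage without convexity, under other regularity conditions. Beresteanu and Molinari (2008) use uniform enlargements, and Chernozhukov et al. (2015) use studentized ones. Kitagawa et al. (2020) show that credible sets need not cover at points of nondifferentiability. Projecting a confidence ellipsoid is valid in every model but usually conservative; see Gafarov et al. (2025) and Kaido et al. (2019). Tamer and Walker (2026) prove posterior consistency with an infinite-dimensional reduced form. We know of no earlier attainable volume bound for covering a multidimensional identified set.

Several ingredients come from elsewhere. Optimizing the shape of a Gaussian region underlies the confidence bands of Naiman (1984) and Freyberger and Rai (2018). The same kind of variational problem appears in the Gaussian Minkowski problem of Huang et al. (2021). Our uniqueness proof uses the Prékopa–Leindler inequality in the manner of Maurey (1991). The grid in Section 3.2 is Le Cam's discretization device, and Theorem 4.3 uses the classical flat-prior argument. Related derivatives of volume are studied by Kiderlen and Rataj (2006) and Khmaladze (2007).

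Section 2 gives the setup and Section 3 the constructions. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

We write $|C|$ for Lebesgue measure, $C^\epsilon$ for the closed $\epsilon$-neighborhood of $C$, and $B_R$ for the closed ball of radius $R$ about zero. Also $s_K(a)=\sup_{h\in K}a^Th$, $\gamma_S=\mathcal N(0,S)$, $z_p$ is the standard normal $p$-quantile, and $\mathcal H^{d-1}$ is Hausdorff measure.

## 2. General setup

Fix $p\in(0,1)$. A *model* is a map $\phi\mapsto\Theta(\phi)$ with compact, possibly empty, values and a closed graph $G\subset\mathbb R^m\times\mathbb R^d$. Put $\Theta(U)=\bigcup_{\phi\in U}\Theta(\phi)$, which is closed for compact $U$.

The data are $D_n$, the posterior is $P(\cdot|D_n)$, and $\mathbb P$ is the sampling probability. Credible sets and confidence sets are taken to be closed. All data-dependent choices are assumed measurable.

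Given an estimator $\hat\phi$, the *excess volume* of $C$ is

$$\mathcal E_n(C)=\sqrt n\,\big(|C|-|\Theta(\hat\phi)|\big).$$

The centering does not affect comparisons between procedures.

**Assumption 2.1.** For a positive definite $\Sigma$, with $\gamma=\gamma_\Sigma$:

(i) $Z_n=\sqrt n(\hat\phi-\phi_0)$ converges in law to $\gamma$;

(ii) the posterior law $\Pi_n$ of $\sqrt n(\phi-\hat\phi)$ satisfies $\|\Pi_n-\gamma\|_{TV}\to^P0$;

(iii) a symmetric matrix estimator satisfies $\hat\Sigma\to^P\Sigma$.

Parts (i) and (ii) follow from Assumption 2.1 of LS, with $\hat\phi$ the coordinatewise posterior median. Part (iii) is used only for the set of Section 3.2.

## 3. Construction of the Bayesian credible sets

### 3.1. The smallest projection

Choose a compact convex $\hat U_n\subset\mathbb R^m$ that solves, to within $1/n$,

$$\min_U|\Theta(U)|\quad\text{subject to}\quad P(\phi\in U|D_n)\ge p,\quad U\text{ compact and convex}. \tag{3.1}$$

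Set $\hat C_n=\Theta(\hat U_n)$. This set has no tuning parameter, and it need not be convex. Here and below, any admissible choice may be used if the infimum is infinite.

### 3.2. The safeguarded set

At a nonsmooth point, the shape chosen in (3.1) can depend on the sampling error. We therefore add a few shapes that are fixed before the data are seen. Define

$$e(\phi,t,K)=\frac{|\Theta(\phi+tK)|-|\Theta(\phi)|}{t}.$$

Let $\delta_n\to0$. View a pair (vector, symmetric matrix) as a point of $\mathbb R^M$, where $M=m+m(m+1)/2$. Partition $\mathbb R^M$ into half-open cubes $Q=Q'\times Q''$ of side $\delta_n$. Discard those for which $Q''$ contains no positive definite matrix.

For each remaining cube, choose a compact convex $K_Q$ that solves, to within $n^{-1/2}$,

$$\min_K\ \sup_{\phi:\ \mathrm{dist}_\infty(\phi,Q')\le\delta_n/2}e(\phi,n^{-1/2},K)\quad\text{subject to}\quad \gamma_S(K)\ge p\ \text{ for all positive definite }S\in Q''. \tag{3.2}$$

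Large balls are admissible, and $K_Q$ is nonrandom. Call $Q$ *active* if it contains a point within sup-distance $\delta_n/2$ of $(\hat\phi,\hat\Sigma)$. At most $2^M$ cubes are active. Our BCS is

$$\tilde C_n=\hat C_n\ \cup\bigcup_{Q\text{ active}}\Theta\big(\hat\phi+K_Q/\sqrt n\big). \tag{3.3}$$

## 4. Large sample coverage and efficiency

**Theorem 4.1** (Coverage in every model). *For every model the following hold.*

*(i) $P(\Theta(\phi)\subset\tilde C_n|D_n)\ge p$ for every sample.*

*(ii) For every $n$, every data distribution with true value $\phi_0$, and every positive definite $\Sigma$,*

$$\mathbb P\big(\Theta(\phi_0)\subset\tilde C_n\big)\ \ge\ p-b_n-\mathbb P\big(\|(\hat\phi,\hat\Sigma)-(\phi_0,\Sigma)\|_\infty>\delta_n/2\big),$$

*where $b_n=\sup_{K\text{ convex}}|\mathbb P(-Z_n\in K)-\gamma_\Sigma(K)|$.*

*(iii) If Assumption 2.1 holds, $p>1/2$, and $\limsup_{(\phi,t)\to(\phi_0,0+)}e(\phi,t,B_1)<\infty$, then $\mathcal E_n(\tilde C_n)=O_P(1)$.*

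The bound in (ii) does not involve the model. Under Assumption 2.1 it tends to $p$ if $\delta_n\to0$ slowly enough.

For example, let $\hat\phi$ and $\hat\Sigma$ be an i.i.d. sample mean and covariance, and take $\delta_n=n^{-1/4}$. Suppose fourth moments are bounded and the eigenvalues of $\Sigma$ are bounded below. The Berry–Esseen bound for convex sets (Bentkus, 2003) gives $b_n=O(n^{-1/2})$, and Chebyshev's inequality gives the same order for the last term. Coverage is then at least $p-O(n^{-1/2})$, uniformly over these distributions and all models.

The condition in (iii) allows kinks. By Steiner's formula, it holds whenever $\Theta(\phi)$ is nonempty, convex and Hausdorff-Lipschitz near $\phi_0$.

**Assumption 4.1** (Volume expansion). There is a finite nonzero Borel measure $\mu$ on the unit sphere of $\mathbb R^m$ such that, with $W(K)=\int s_K\,d\mu$, for every $R$,

$$\sup_{\emptyset\ne K\subset B_R,\ K\text{ compact}}|e(\phi,t,K)-W(K)|\to0\quad\text{as }(\phi,t)\to(\phi_0,0+). \tag{4.1}$$

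Since $s_K$ is positively homogeneous, any formula $W(K)=\int s_K(a(x))\,\lambda(dx)$ with integrable $a$ defines such a measure, possibly zero. In applications $a(x)$ is the normal velocity of the boundary point $x$. Define

$$V(p)=\inf\{W(K):K\subset\mathbb R^m\text{ Borel},\ \gamma(K)\ge p\}.$$

**Lemma 4.1.** *Let $\mu$ be finite and nonzero. Then $V$ is finite, continuous and strictly increasing on $(0,1)$. There is a unique closed convex minimizer $K_p$, and $\gamma(K_p)=p$. Moreover:*

*(a) For every $\epsilon>0$, some compact convex $K$ has $\gamma(K)>p$ and $W(K)<V(p)+\epsilon$.*

*(b) Let Borel sets $H_j$ satisfy $\liminf\gamma(H_j)\ge p$ and $\limsup W(H_j)\le V(p)$, and let $L_j$ be their closed convex hulls. Then $\gamma(H_j\triangle K_p)\to0$. Every compact subset of $\operatorname{int}K_p$ eventually lies in $L_j$. Every compact set disjoint from $K_p$ is eventually disjoint from $L_j$.*

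Call a sequence $C_n$ *asymptotically credible* if $P(\Theta(\phi)\subset C_n|D_n)\ge p-o_P(1)$. Call it *efficient* if, in addition, $\mathcal E_n(C_n)\to^PV(p)$.

**Theorem 4.2** (Exact coverage and least volume). *Let Assumptions 2.1 and 4.1 hold.*

*(i) Every asymptotically credible sequence has $\mathcal E_n(C_n)\ge V(p)-o_P(1)$.*

*(ii) Both $\hat C_n$ and $\tilde C_n$ are efficient. Any two efficient sequences satisfy $|C_n\triangle C_n'|=o_P(n^{-1/2})$.*

*(iii) Let $C_n$ be $\hat C_n$ or $\tilde C_n$. For each fixed $h$, the events $\{\Theta(\phi_0+h/\sqrt n)\subset C_n\}$ and $\{h-Z_n\in K_p\}$ differ with probability tending to zero. In particular,*

$$\mathbb P\big(\Theta(\phi_0)\subset C_n\big)\to p.$$

Efficiency alone does not imply coverage. Take $\Theta(\phi)=[0,\phi]$ for $\phi\in[1,3]$, and add the point $5$ only at $\phi_0=2$. An efficient set may omit that point. Convexity of $U$ in (3.1) prevents this, at no first-order cost in volume.

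To compare with frequentist procedures, we assume that $\hat\phi$ is efficient in the usual sense.

**Assumption 4.2.** There are data laws $\mathbb P_{n,h}$, measurable in $h\in\mathbb R^m$, with $\mathbb P_{n,0}=\mathbb P$. For each $h$ and large $n$, the true value under $\mathbb P_{n,h}$ is $\phi_{n,h}=\phi_0+h/\sqrt n$, and under $\mathbb P$,

$$\log\frac{d\mathbb P_{n,h}}{d\mathbb P}=h^T\Sigma^{-1}Z_n-\tfrac12h^T\Sigma^{-1}h+o_P(1).$$

**Theorem 4.3** (Bound for confidence sets). *Let Assumptions 2.1, 4.1 and 4.2 hold, and let $v<V(p)$. There are $R<\infty$ and $p'<p$ such that every sequence of data-dependent sets $C_n$ satisfies*

$$\limsup_n\frac1{|B_R|}\int_{B_R}\mathbb P_{n,h}\big(\Theta(\phi_{n,h})\subset C_n,\ \mathcal E_n(C_n)\le v\big)\,dh\le p'. \tag{4.2}$$

*Hence, if $\liminf_n\mathbb P_{n,h}(\Theta(\phi_{n,h})\subset C_n)\ge p$ for every $h$, then $\liminf_n\mathbb P(\mathcal E_n(C_n)>v)>0$.*

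*The bound is attained. Under every $\mathbb P_{n,h}$, both $\hat C_n$ and $\tilde C_n$ have coverage tending to $p$ and excess volume tending in probability to $V(p)$.*

### 4.1. Verifying the expansion in the convex case

**Proposition 4.1.** *Let $\Theta(\phi)$ be nonempty and convex near $\phi_0$, and let $\Theta(\phi_0)$ have interior points. If (1.1) holds with $A\not\equiv0$, then Assumption 4.1 holds with*

$$W(K)=\int_{\partial\Theta(\phi_0)}s_K\big(A(\nu(x))\big)\,d\mathcal H^{d-1}(x),$$

*where $\nu(x)$ is the outer unit normal. The expansion also holds with $\Theta(\phi+tK)$ replaced by its convex hull.*

**Corollary 4.1.** *Assume in addition Assumption 2.1, and that $A(\nu)\neq0$ for all $\nu$. Let $C_n$ be a convex BCS whose volume is within $1/n$ of the infimum over convex BCSs. Then $C_n$ is efficient and $\mathbb P(\Theta(\phi_0)\subset C_n)\to p$.*

**Remark 4.1** (Bands, and sets without interior). The proofs of the three theorems apply when the volume of sets of $\theta$ is replaced by any Borel measure finite on compact sets. Suppose $S_\phi(\nu)$ is continuous and bounded in absolute value by $c$ on a closed parameter space, with $\phi_0$ in its interior. Replace $\Theta(\phi)$ by

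$$\{(\nu,s):\|\nu\|=1,\ -c\le s\le S_\phi(\nu)\},$$

with the measure $d\nu\,ds$. Then

$$e(\phi,t,K)=t^{-1}\int\big(\max_{h\in K}S_{\phi+th}(\nu)-S_\phi(\nu)\big)\,d\nu .$$

So (1.1) with $A\not\equiv0$ gives Assumption 4.1, with $W(K)=\int s_K(A(\nu))\,d\nu$. We obtain an exact upper band for the support function with least average height, and $\Theta(\phi_0)$ need not have interior points. Adding a disjoint copy built from $-S_\phi$ gives an exact two-sided band of least average width. This improves part (iii) of Theorem 4.2 of LS.

### 4.2. Verifying the expansion without convexity

**Proposition 4.2.** *For $\phi$ near $\phi_0$, let $\Theta(\phi)=\{\theta:\Psi_j(\theta,\phi)\le0,\ j\le k\}$ lie in a fixed compact set, with each $\Psi_j$ of class $C^1$. Put $F_j=\{\theta\in\Theta(\phi_0):\Psi_j(\theta,\phi_0)=0\}$. Suppose that $\nabla_\theta\Psi_j(\cdot,\phi_0)\ne0$ on $F_j$, and that $\mathcal H^{d-1}(F_i\cap F_j)=0$ for $i\neq j$. Then (4.1) holds with*

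$$W(K)=\sum_j\int_{F_j}s_K\!\left(-\frac{\nabla_\phi\Psi_j(\theta,\phi_0)}{\|\nabla_\theta\Psi_j(\theta,\phi_0)\|}\right)d\mathcal H^{d-1}(\theta).$$

**Proposition 4.3.** *Let the graph $G$ be compact, semialgebraic and equal to the closure of its interior. Then (4.1) holds, with a finite $\mu$, at every $\phi_0$ outside a closed semialgebraic set of dimension less than $m$.*

In both propositions $\mu$ may be zero, whereas Assumption 4.1 requires $\mu\ne0$. Taking $K$ to be a singleton shows that $\mu\neq0$ if $\phi\mapsto|\Theta(\phi)|$ has a nonzero gradient at $\phi_0$.

The hypotheses of Proposition 4.3 are preserved when $\theta$ is projected on a subvector. It therefore also covers marginal identified sets.

## 5. Examples

If $\mu=\sum_jw_j\delta_{a_j}$ has finite support, then

$$V(p)=\min\Big\{\sum_jw_jc_j:\ \gamma(a_j^Th\le c_j\text{ for all }j)\ge p\Big\}.$$

This is a convex program, because the probability is log-concave in $c$. Below, $p>1/2$.

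**Example 5.1** (An unbounded gain). Let $\Theta(\phi)=[0,\kappa\phi_1]\times[0,\phi_2]$, $\phi_0=(1,1)$ and $\Sigma=I$. Then $W(K)=\kappa\{s_K(e_1)+s_K(e_2)\}$, so $V(p)\le2\kappa z_{\sqrt p}$.

The LS radius satisfies $q_\tau\ge\kappa z_p-o_P(1)$, and the perimeter is $2(\kappa+1)$. By Steiner's formula, the LS excess volume is asymptotically at least $(\kappa+1)z_p/z_{\sqrt p}$ times ours. This factor is unbounded in $\kappa$.

**Example 5.2** (Studentizing is not enough). Let $\Theta(\phi)=\phi+E$ and $\Sigma=I$, where $E$ is an ellipsoid with semi-axes $(\epsilon,1,\dots,1)$ and $d\ge2$. The LS set, the studentized enlargement and the projected Wald ball agree to first order. Their excess volume tends to $\chi_{d,p}\,\mathcal H^{d-1}(\partial E)$, where $\chi_{d,p}$ is the $p$-quantile of the chi distribution.

Here $\mu$ is the surface area measure of $E$. After normalization, it concentrates on $\pm e_1$ as $\epsilon\to0$. Taking $K=\{|h_1|\le c\}\cap B_R$, with $c>z_{(1+p)/2}$ and $R$ large, gives

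$$\limsup_{\epsilon\to0}V(p)/\mathcal H^{d-1}(\partial E)\le z_{(1+p)/2}.$$

So the limiting ratio of their excess volume to ours is at least $\chi_{d,p}/z_{(1+p)/2}$. This grows like $\sqrt d$, and equals $2.18$ for $d=10$ and $p=0.95$.

**Example 5.3** (Interval regression with random design). Let $\Theta(\phi)=\{\theta:\phi_1\le\phi_3\theta\le\phi_2\}$, intersected with a compact parameter space whose interior contains $\Theta(\phi_0)$. LS note in their Section 6.2.2 that the LLA fails for joint inference in this model.

Suppose that, at the truth, $\phi_3$ is invertible and $\phi_1<\phi_2$ componentwise. Then $\Theta(\phi_0)$ is a parallelepiped, and Proposition 4.2 applies with $\mu\ne0$.

## 6. Discussions

One credible set can be valid in every model, and also exact and of least volume at regular points. The optimal shape depends on the model only through the measure $\mu$.

The results have limits. The dimension of $\phi$ is fixed. Where Assumption 4.1 fails, we prove validity and a rate, but neither exactness nor optimality. Theorem 4.3 concerns the volume achieved with probability tending to one, not expected volume. Our sets cover each $\theta\in\Theta(\phi_0)$, but we do not claim that they are optimal for this weaker requirement. We also give no general algorithm for (3.1) or (3.2).

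## Appendix A. Proofs

### A.1. Proof of Lemma 4.1

We use the Prékopa–Leindler inequality. If nonnegative measurable functions satisfy $w((1-\lambda)x+\lambda y)\ge f_0(x)^{1-\lambda}f_1(y)^\lambda$ for all $x,y$, then $\int w\ge(\int f_0)^{1-\lambda}(\int f_1)^\lambda$. Note also that passing to the closed convex hull leaves $W$ unchanged, and that boundaries of convex sets are null.

*Step 1: finiteness and continuity.* If $\gamma(K)\ge p$, then $s_K(a)\ge z_p(a^T\Sigma a)^{1/2}$, since $K$ lies in the corresponding half-space. Thus $V(p)>-\infty$. A large ball shows that $V(p)<\infty$.

Under Minkowski combinations, $W$ is linear and $\gamma$ is log-concave. Hence $r\mapsto V(e^r)$ is convex, and $V$ is continuous. For (a), take a nearly optimal closed convex set at a level slightly above $p$, and intersect it with a large ball.

*Step 2: compactness.* Let $H_j$ and $L_j$ be as in (b). The $L_j$ eventually meet a fixed ball. By the Arzelà–Ascoli theorem, along a subsequence $\mathrm{dist}(\cdot,L_j)$ converges locally uniformly to $\mathrm{dist}(\cdot,L)$, with $L$ nonempty, closed and convex. Compact sets disjoint from $L$ are then eventually disjoint from $L_j$.

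Let $F\subset\operatorname{int}L$ be compact, with $F^r\subset L$. If $x\in F\setminus L_j$, moving from $x$ by $r$ along a separating normal gives a point of $F^r$ at distance at least $r$ from $L_j$. This is impossible for large $j$, so eventually $F\subset L_j$.

It follows that $\gamma(L_j\triangle L)\to0$ and $\gamma(L)\ge p$. Also $s_L\le\liminf s_{L_j}$, and the $s_{L_j}$ are uniformly bounded below on the sphere. Fatou's lemma gives $W(L)\le V(p)$. So $L$ is a minimizer, and in particular minimizers exist.

*Step 3: strict monotonicity.* A closed convex minimizer $K$ at level $p$ contains a ball, say with center $x$ and radius $r$. The set $K_\lambda=(1-\lambda)K+\lambda x$ satisfies

$$W(K_\lambda)\le W(K)-\lambda r\int d\mu,\qquad \gamma(K_\lambda)\to\gamma(K)\ \text{ as }\lambda\downarrow0.$$

Hence $V(p')<V(p)$ for $p'<p$. It follows that every minimizer at level $p$ has measure exactly $p$.

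*Step 4: uniqueness.* Let $K$ and $L$ be closed convex minimizers. The closure of $J=(K+L)/2$ is also a minimizer, so $\gamma(J)=p$. With $\|x\|_\Sigma^2=x^T\Sigma^{-1}x$, the density $g$ of $\gamma$ satisfies

$$g\big(\tfrac{x+y}2\big)=\sqrt{g(x)g(y)}\ e^{\|x-y\|_\Sigma^2/8}.$$

Let $u$ be bounded and 1-Lipschitz for $\|\cdot\|_\Sigma$. For every real $\epsilon$,

$$\epsilon(u(x)-u(y))-\epsilon^2\le\|x-y\|_\Sigma^2/4.$$

So Prékopa–Leindler applies with $\lambda=1/2$ to $w=1_Jg$, $f_0=1_Kge^{\epsilon u}$ and $f_1=1_Lge^{-\epsilon u-\epsilon^2}$. Together with Jensen's inequality, it gives

$$p\ge p\,e^{(\epsilon\Delta-\epsilon^2)/2},\qquad \Delta=E_\gamma[u|K]-E_\gamma[u|L].$$

As $\epsilon$ is arbitrary, $\Delta=0$. The two conditional laws therefore coincide, and so do their supports $K$ and $L$.

Every subsequential limit in Step 2 is thus $K_p$. Finally,

$$\gamma(H_j\triangle K_p)\le\gamma(L_j\triangle K_p)+\gamma(L_j)-\gamma(H_j)\to0.$$

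This proves (b). ∎

### A.2. Proof of Theorem 4.1

(i) If $\phi\in\hat U_n$, then $\Theta(\phi)\subset\tilde C_n$.

(ii) Let $Q_0$ be the cube containing $(\phi_0,\Sigma)$. The set $K_{Q_0}$ is nonrandom and convex, with $\gamma_\Sigma(K_{Q_0})\ge p$. Hence $\mathbb P(-Z_n\in K_{Q_0})\ge p-b_n$.

If the estimation error is at most $\delta_n/2$, then $Q_0$ is active. When both events occur, $\phi_0\in\hat\phi+K_{Q_0}/\sqrt n$, and so $\Theta(\phi_0)\subset\tilde C_n$.

(iii) Choose $r$ with $\gamma(B_r)>p$. The function $e(\phi,t,B_r)=r\,e(\phi,rt,B_1)$ is bounded near $(\phi_0,0)$. With probability tending to one, $\hat\phi+B_r/\sqrt n$ is admissible in (3.1), and $B_r$ is admissible in (3.2) for all active cubes. Each set in the union (3.3) then has excess volume at most a fixed constant.

A closed convex set with centered normal probability above $1/2$ contains the origin. So, with probability tending to one, each set in (3.3) contains $\Theta(\hat\phi)$. The excess volume of the union then lies between zero and the sum of at most $2^M+1$ bounded terms. ∎

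### A.3. Proof of Theorem 4.2

By (4.1) and a diagonal argument, there are $R_n\to\infty$ and $\eta_n\to0$ such that

$$|e(\phi,n^{-1/2},K)-W(K)|\le\eta_n$$

for all $\|\phi-\phi_0\|\le R_n/\sqrt n$ and all nonempty compact $K\subset B_{R_n}$. For closed $C$, define

$$H_n(C)=\{h\in B_{R_n}:\Theta(\hat\phi+h/\sqrt n)\subset C\}.$$

This set is Borel, because $G$ is closed.

Suppose $\|Z_n\|\le R_n$. Each nonempty finite $K\subset H_n(C)$ has $W(K)\le\mathcal E_n(C)+\eta_n$. Monotone convergence along a countable dense subset gives, whenever $H_n(C)\neq\emptyset$,

$$W(H_n(C))\le\mathcal E_n(C)+\eta_n. \tag{A.1}$$

Also,

$$\gamma(H_n(C))\ge P(\Theta(\phi)\subset C|D_n)-\|\Pi_n-\gamma\|_{TV}-\gamma(B_{R_n}^c). \tag{A.2}$$

*Part (i).* Combine (A.1), (A.2) and the continuity of $V$.

*Stability.* Let $C_n$ be efficient. Then $\gamma(H_n(C_n))\ge p-o_P(1)$ and $W(H_n(C_n))\le V(p)+o_P(1)$. By passing to almost surely convergent subsequences, the conclusions of Lemma 4.1(b) hold in probability. In particular,

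$$\gamma\big(H_n(C_n)\triangle K_p\big)\to^P0. \tag{A.3}$$

If $C_n'$ is also efficient, then $H_n(C_n\cap C_n')=H_n(C_n)\cap H_n(C_n')$ has $\gamma$-measure at least $p-o_P(1)$. By (A.1), $\mathcal E_n(C_n\cap C_n')\ge V(p)-o_P(1)$. Inclusion–exclusion now gives

$$\sqrt n\,|C_n\triangle C_n'|=o_P(1),\qquad \mathcal E_n(C_n\cup C_n')\le V(p)+o_P(1).$$

So the union of two efficient sequences is efficient.

*Part (ii).* Fix $\epsilon>0$ and take $K$ from Lemma 4.1(a). With probability tending to one, $\hat\phi+K/\sqrt n$ is admissible in (3.1). Hence

$$\mathcal E_n(\hat C_n)\le e(\hat\phi,n^{-1/2},K)+n^{-1/2}\le V(p)+\epsilon+o_P(1).$$

Together with (i), this shows that $\hat C_n$ is efficient.

All points of all active cubes are within $o_P(1)$ of $(\phi_0,\Sigma)$. So, with probability tending to one, the same $K$ is admissible in (3.2) for every active cube. By (4.1), its objective value is $W(K)+o_P(1)$. The supremum in (3.2) includes $\phi=\hat\phi$, so

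$$\mathcal E_n\big(\Theta(\hat\phi+K_Q/\sqrt n)\big)\le V(p)+\epsilon+o_P(1)$$

uniformly over active $Q$.

Since $\gamma_S\to\gamma$ in total variation as $S\to\Sigma$, we also have $\Pi_n(K_Q)\ge p-o_P(1)$. Each of the at most $2^M+1$ sets in (3.3) is therefore efficient, and so is their union.

*Part (iii).* Put $Y_n=h-Z_n$, so that $\hat\phi+Y_n/\sqrt n=\phi_0+h/\sqrt n$. When $\|Y_n\|\le R_n$, the inclusion $\Theta(\phi_0+h/\sqrt n)\subset C_n$ is equivalent to $Y_n\in H_n(C_n)$.

By stability, every compact set disjoint from $K_p$ misses $H_n(C_n)$ with probability tending to one.

For the other direction, let $L_n=\sqrt n(\hat U_n-\hat\phi)\cap B_{R_n}$. This set is closed, convex and contained in $H_n(C_n)$. It has $\gamma(L_n)\ge p-o_P(1)$ and $W(L_n)\le V(p)+o_P(1)$. By Lemma 4.1(b), every compact subset of $\operatorname{int}K_p$ lies in $L_n$, and hence in $H_n(C_n)$, with probability tending to one.

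Finally, $Y_n$ converges in law to $\mathcal N(h,\Sigma)$, which gives no mass to $\partial K_p$. This proves the equivalence of the two events. At $h=0$, the limiting probability is $\gamma(K_p)=p$. ∎

### A.4. Proof of Theorem 4.3

By Le Cam's first and third lemmas, $\mathbb P_{n,h}$ is contiguous to $\mathbb P$, and $Z_n$ converges in law to $\mathcal N(h,\Sigma)$ under $\mathbb P_{n,h}$. The attainment claim thus follows from Theorem 4.2.

Choose $p_1<p$ with $V(p_1)>v$, and fix $T>R$. Let $A_{n,h}$ be the event in (4.2). The likelihood ratio equals $g(h-Z_n)/g(Z_n)+o_P(1)$, and it is uniformly integrable by contiguity. So, for each $h\in B_R$,

$$\mathbb P_{n,h}(A_{n,h})\le\mathbb E\Big[1_{A_{n,h}}1\{\|Z_n\|\le T\}\frac{g(h-Z_n)}{g(Z_n)}\Big]+\gamma(B_{T-R}^c)+o(1). \tag{A.4}$$

Suppose $\|Z_n\|\le T$ and $n$ is large. The set $\{h-Z_n:h\in B_R,\ A_{n,h}\text{ occurs}\}$ is contained in $H_n(C_n)$. If it is nonempty, then (A.1) gives $W(H_n(C_n))\le v+\eta_n<V(p_1)$, so $\gamma(H_n(C_n))<p_1$. In either case,

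$$\int_{B_R}1_{A_{n,h}}\,g(h-Z_n)\,dh\le p_1.$$

Moreover, $\mathbb E[1\{\|Z_n\|\le T\}/g(Z_n)]\to|B_T|$. Integrate (A.4) over $h$, using Fubini's theorem and bounded convergence. The left side of (4.2) is then at most

$$p_1(T/R)^m+\gamma(B_{T-R}^c).$$

This is less than $p$ for $T=R+\sqrt R$ and $R$ large, which proves (4.2).

Now suppose that $\mathbb P(\mathcal E_n(C_n)>v)\to0$ along a subsequence. By contiguity, the same holds under each $\mathbb P_{n,h}$. If coverage is asymptotically at least $p$ for every $h$, Fatou's lemma contradicts (4.2). ∎

### A.5. Proofs of Proposition 4.1 and Corollary 4.1

Translate so that $0\in\operatorname{int}\Theta(\phi_0)$. By (1.1), all convex sets considered below contain one fixed ball about zero and lie in another.

The radial function of such a set $L$ is

$$\rho_L(u)=\min_{\|\nu\|=1,\ u^T\nu>0}\frac{s_L(\nu)}{u^T\nu}.$$

The minimum is attained at any outer normal $\nu_L$ at the point $\rho_L(u)u$, and $u^T\nu_L$ is uniformly bounded away from zero. Hence

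$$\frac{(s_{L'}-s_L)(\nu_{L'})}{u^T\nu_{L'}}\le\rho_{L'}(u)-\rho_L(u)\le\frac{(s_{L'}-s_L)(\nu_L)}{u^T\nu_L}. \tag{A.5}$$

Take $L=\Theta(\phi)$ and $L'=\operatorname{conv}\Theta(\phi+tK)$. By (1.1), $s_{L'}-s_L=t\,s_K(A(\cdot))+o(t)$, uniformly over directions and over $K\subset B_R$.

For almost every $u$, the set $\Theta(\phi_0)$ has a unique normal $\nu_u$ at its boundary point in direction $u$ (Schneider, 2014, Section 2.2). For these $u$, both $\nu_L$ and $\nu_{L'}$ tend to $\nu_u$, and so

$$\sup_K\left|\frac{\rho_{L'}(u)-\rho_L(u)}t-\frac{s_K(A(\nu_u))}{u^T\nu_u}\right|\to0.$$

The left side is bounded uniformly in $u$. Applying this to singletons and maximizing over $h\in K$ gives the same limit for the radial function of the star-shaped union $\Theta(\phi+tK)$.

Volume equals $d^{-1}\int\rho^d\,du$, and on the boundary $d\mathcal H^{d-1}=\rho^{d-1}du/(u^T\nu_u)$. Dominated convergence gives both expansions.

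Suppose $\mu=0$, so that $A(\nu_u)=0$ for almost every $u$. Then (A.5) gives $\rho_{\Theta(\phi_0+th)}\le\rho_{\Theta(\phi_0)}+o(t)$ uniformly over those $u$, and by continuity over all $u$. Thus $S_{\phi_0+th}\le S_{\phi_0}+o(t)$ for every $h$, which forces $A\equiv0$. This proves the proposition.

For the corollary, compare $C_n$ with $\operatorname{conv}\Theta(\hat\phi+K/\sqrt n)$, where $K$ comes from Lemma 4.1(a). This shows that $C_n$ is efficient. As in the proof of Theorem 4.2(iii), it remains to show that every compact $F\subset\operatorname{int}K_p$ lies in $H_n(C_n)$ with probability tending to one.

Choose $r>0$ with $F^{2r}\subset K_p$. By (A.3), with probability tending to one, every ball of radius $r/2$ in $F^{2r}$ meets $H_n(C_n)$. Given $y\in F$ and a unit vector $\nu$, pick $h\in H_n(C_n)$ within $r/2$ of $y+rA(\nu)/\|A(\nu)\|$. Then

$$A(\nu)^T(h-y)\ge\tfrac r2\min_{\nu'}\|A(\nu')\|>0.$$

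By (1.1), with probability tending to one and simultaneously for all $y$ and $\nu$,

$$S_{\hat\phi+y/\sqrt n}(\nu)\le S_{\hat\phi+h/\sqrt n}(\nu)\le s_{C_n}(\nu).$$

Since $C_n$ is closed and convex, $F\subset H_n(C_n)$. ∎

### A.6. Proofs of Propositions 4.2 and 4.3

Write $\Gamma(\phi)=\{\theta:(\phi,\theta)\in\partial G\}$ and $\Gamma(U)=\bigcup_{\phi\in U}\Gamma(\phi)$.

**Lemma A.1.** *Let the sets $\Theta(\phi)$ lie in a fixed compact set for $\phi$ near $\phi_0$. Suppose a compact $N\subset\mathbb R^d$ satisfies the following.*

*(a) Near each $(\phi_0,\theta)$ with $\theta\in\Gamma(\phi_0)\setminus N$, we have $G=\{\Psi\le0\}$ for a $C^1$ function $\Psi$ with $\nabla_\theta\Psi\ne0$.*

*(b) $\lim_{\epsilon\downarrow0}\limsup_{(\phi,t)\to(\phi_0,0+)}t^{-1}|N^\epsilon\cap\Gamma(\phi+tB_1)|=0$.*

*Then $a=-\nabla_\phi\Psi/\|\nabla_\theta\Psi\|$ is $\mathcal H^{d-1}$-integrable on $\Gamma(\phi_0)\setminus N$, and (4.1) holds with $W(K)=\int_{\Gamma(\phi_0)\setminus N}s_K(a)\,d\mathcal H^{d-1}$.*

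*Proof.* Let $D=1_{\Theta(\phi+tK)}-1_{\Theta(\phi)}$, with $K\subset B_R$. If $D(\theta)\ne0$, the connected set $(\phi+tB_R)\times\{\theta\}$ meets both $G$ and its complement. So $D$ vanishes off $\Gamma(\phi+tB_R)$, which eventually lies in any given neighborhood of $\Gamma(\phi_0)$.

Take a continuous $\zeta_\epsilon$ with values in $[0,1]$, equal to zero on $N^{\epsilon/2}$ and to one off $N^\epsilon$. By the implicit function theorem, $\Gamma(\phi_0)\cap\operatorname{supp}\zeta_\epsilon$ is covered by finitely many open boxes of the following kind. After a rotation, $\Theta(\phi)$ is given in the box by $\{(x,y):y\le f(x,\phi)\}$, with $f$ of class $C^1$.

For continuous $\chi$ with compact support in such a box, uniformly in $K$,

$$\frac1t\int\chi D=\frac1t\int dx\int_{f(x,\phi)}^{\max_{h\in K}f(x,\phi+th)}\chi\,dy\ \to\ \int\chi\big(x,f(x,\phi_0)\big)\,s_K\big(\nabla_\phi f(x,\phi_0)\big)\,dx.$$

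On the graph, $\nabla_\phi f=-\nabla_\phi\Psi/\partial_y\Psi$ and $dx=(\partial_y\Psi/\|\nabla_\theta\Psi\|)\,d\mathcal H^{d-1}$. So the limit equals $\int\chi\,s_K(a)\,d\mathcal H^{d-1}$. A partition of unity gives

$$t^{-1}\int\zeta_\epsilon D\to\int\zeta_\epsilon\,s_K(a)\,d\mathcal H^{d-1}$$

uniformly in $K$. By (b), the upper limit of $\sup_Kt^{-1}\int(1-\zeta_\epsilon)|D|$ tends to zero with $\epsilon$.

For $K=B_1$ we have $D\ge0$, and one fixed small $\epsilon$ shows that $t^{-1}\int D$ is eventually bounded. Hence $\int\zeta_\epsilon\|a\|\,d\mathcal H^{d-1}$ is bounded in $\epsilon$, and $a$ is integrable by Fatou's lemma. Letting $\epsilon\downarrow0$ completes the proof. ∎

*Proof of Proposition 4.2.* Take $N=\bigcup_{i\ne j}F_i\cap F_j$. At a point of $\Gamma(\phi_0)\setminus N$ exactly one constraint binds, so (a) holds. Moreover, $\Gamma(\phi_0)=\bigcup_jF_j$.

For (b), cover each $F_j$ by finitely many boxes in which $\{\Psi_j=0\}$ is a $C^1$ graph $y=f(x,\phi)$. For $(\phi,t)$ near $(\phi_0,0)$, the set $\Gamma(\phi+tB_1)$ is covered by the regions these graphs sweep out. Each such region has vertical sections of length $O(t)$.

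Its points in $N^\epsilon$ have $x$ within $\epsilon$ of the projection of $N$. That projection is a compact null subset of $\mathbb R^{d-1}$, so the measure of its $\epsilon$-neighborhood tends to zero. This gives (b). ∎

*Proof of Proposition 4.3.* We use three known facts.

1. The boundary of a semialgebraic set in $\mathbb R^{m+d}$ is a $C^1$ hypersurface off a closed semialgebraic subset of dimension at most $m+d-2$. The critical values of a semialgebraic $C^1$ map to $\mathbb R^m$ have dimension less than $m$. A semialgebraic set of dimension $k$ has fibers of dimension at most $k-m$ over all points of $\mathbb R^m$ outside a set of dimension less than $m$ (Bochnak et al., 1998, Chapters 2 and 9).

2. Let a set-valued map into $\mathbb R^m$ have a closed semialgebraic graph. The values at which it fails to be metrically regular form a semialgebraic set of dimension less than $m$ (Ioffe, 2007). Metric regularity of a map is equivalent to the Aubin property of its inverse (Rockafellar and Wets, 1998, Theorem 9.43).

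3. A semialgebraic set of dimension at most $k$, lying in a ball of radius $r$, is covered by $c(r/t)^k$ balls of radius $t\le r$. The constant $c$ depends only on the ambient dimension and on the number and degrees of the defining polynomials (Yomdin and Comte, 2004, Chapter 5).

Let $\mathcal S\subset\partial G$ be the singular set in Fact 1. Near a point of $\partial G\setminus\mathcal S$, exactly one side of the hypersurface belongs to $G$, because $G$ is the closure of its interior. So locally $G=\{\Psi\le0\}$ with $\nabla\Psi\neq0$. Moreover, $\nabla_\theta\Psi=0$ exactly at the critical points of the projection of $\partial G\setminus\mathcal S$ on $\phi$.

Remove from $\mathbb R^m$ the closure of the exceptional values in Facts 1 and 2, where Fact 2 is applied to $\Gamma^{-1}$. The removed set has dimension less than $m$. Fix a remaining $\phi_0$, and let $N$ be the fiber of $\mathcal S$ over it.

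Then (a) holds, $\dim N\le d-2$, and $\dim\Gamma(\phi)\le d-1$ near $\phi_0$. If $N$ is empty, (b) is trivial, so suppose it is not.

The map $\Gamma$ has the Aubin property at $(\phi_0,\theta)$ for every $\theta\in\Gamma(\phi_0)$. By compactness of $\partial G$, there is $\ell$ such that

$$\Gamma(\phi+tB_1)\subset\Gamma(\phi)^{\ell t}\quad\text{for }(\phi,t)\text{ near }(\phi_0,0).$$

Cover $N$ by $O(\epsilon^{2-d})$ balls of radius $\epsilon$. For small $t$, each point of $N^\epsilon\cap\Gamma(\phi+tB_1)$ is within $\ell t$ of a point of $\Gamma(\phi)$ in one of the concentric balls of radius $3\epsilon$. By Fact 3, the part of $\Gamma(\phi)$ in such a ball is covered by $O((\epsilon/t)^{d-1})$ balls of radius $t$, uniformly in $\phi$. Therefore

$$|N^\epsilon\cap\Gamma(\phi+tB_1)|=O\big(\epsilon^{2-d}(\epsilon/t)^{d-1}t^d\big)=O(\epsilon t).$$

This is (b), and Lemma A.1 applies. ∎
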